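# When Marginal Likelihood Shrinkage Is Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the scale-invariant classes of Gaussian priors for which maximizing the marginal likelihood also minimizes Stein's unbiased risk estimate. Ma, Foster and Stine observed this coincidence for priors with decreasing variances and used it to show that their estimator tolerates a wrong prior. We allow any closed cone of prior covariance matrices, with no convexity, smoothness or commutativity assumption. The coincidence holds if and only if the cone is built from a family of linear models in which penalized selection returns nested models as the penalty varies. The estimator is then an average of the selected least squares fits. The same condition is necessary and sufficient for marginal likelihood to match the best rule in the class asymptotically under every Gaussian truth. Among variance component models the condition singles out partial orders, and among sparsity constraints it singles out matroids. When it fails, the estimator can lose essentially the whole benefit of shrinkage.

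## 1 INTRODUCTION

Marginal likelihood and unbiased risk estimation are two standard ways to tune a shrinkage estimator. Consider the linear model

$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\qquad \beta\sim N(0,\Sigma), \tag{1}$$

where $\Sigma$ is to be chosen from a class $\Lambda$. The maximum marginal likelihood estimator (MMLE) fits the distribution of $Y$, whereas Stein's unbiased risk estimate (SURE) targets squared error. When the class is wrong these goals differ, and the MMLE can be suboptimal. This has been found for smoothing splines (Wahba [1985]), heteroscedastic means (Xie et al. [2012]; Ghosh et al. [2025]) and system identification (Mu et al. [2018]).

Monotone shrinkage is an exception. Ma et al. [2015] take an orthonormal design and diagonal $\Sigma$ with decreasing entries. They show that the MMLE minimizes SURE, so it is the monotone modulation estimator of Beran and Dümbgen [1998]. They remark that the method of moments gives the same answer. Their oracle inequality without the order assumption rests on this coincidence. We ask which other kinds of prior knowledge produce it.

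Several sufficient conditions are known. Isotonic regression on a partial order minimizes all separable Bregman losses at once (Barlow and Brunk [1972]). Jordan et al. [2019] explain this by optimizing one level set at a time, and note that unimodal regression lacks the property. Mu et al. [2018] record the coincidence for scalar and for unrestricted diagonal $\Sigma$. The converse results known to us concern linear spaces of covariance matrices, where explicit likelihood estimates are tied to Jordan algebras (Seely [1971]; Szatrowski [1980]; see Zwiernik [2023] for Bregman estimators in such models).

In this paper we give a necessary and sufficient condition that covers every closed, scale-invariant class. Sufficiency follows from the classical level set argument. The main result is necessity: agreement of just two criteria forces every level set to be optimal. A nonconvex class has a discontinuous estimator, so the proof uses the calculus of functions of bounded variation.

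Section 2 sets up the model and proves the characterization. Section 3 shows that the same condition decides whether the MMLE is robust. Section 4 makes the condition explicit for finite families and convex classes, and Section 5 concludes. The two lemmas are proved in the Appendix.

## 2 NESTED SHRINKAGE

### 2.1 Model Formulation

We take $\sigma^2$ known and equal to 1, and $X^TX=I_p$. Other designs are treated in Section 4.2. We observe $m$ independent responses $Y_j$ from (1), with coefficient vectors $\beta_j$, and put

$$\tilde\beta_j=X^TY_j,\qquad S=\frac1m\sum_{j=1}^m\tilde\beta_j\tilde\beta_j^T .$$

The setting of Ma et al. [2015] is $m=1$.

A **prior class** is a nonempty closed set $\Lambda$ of positive semidefinite $p\times p$ matrices such that $c\Sigma\in\Lambda$ whenever $\Sigma\in\Lambda$ and $c\ge0$. The last requirement says that the signal strength is unknown. We index priors by $T=I+\Sigma$. The Bayes rule for $T$ is $\hat\beta_j=(I-T^{-1})\tilde\beta_j$.

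The space $\mathbb S$ of symmetric matrices carries the inner product $\langle A,B\rangle=\operatorname{tr}AB$ and the semidefinite order $\preceq$. The norm $\|\cdot\|$ is the Frobenius norm. Functions act on symmetric matrices through their eigenvalues. We write $[T>t]$ for the orthogonal projection onto the eigenspaces of $T$ with eigenvalue greater than $t$.

### 2.2 Three Empirical Bayes Estimators

The MMLE, the SURE estimator and the method of moments minimize, over $T\in I+\Lambda$,

$$\begin{aligned}
\mathrm{ML}(T,S)&=\log\det T+\operatorname{tr}(T^{-1}S),\\
\mathrm{SURE}(T,S)&=\operatorname{tr}(T^{-2}S)-2\operatorname{tr}T^{-1}+p,\\
\mathrm{MM}(T,S)&=\|S-T\|^2 .
\end{aligned}$$

ML and MM tend to infinity with $\|T\|$, uniformly over bounded sets of $S\succeq0$. Hence both have the following property.

**(C)** Minimizers exist. If $S_k\to S$ and $T_k$ is a minimizer at $S_k$, then $(T_k)$ is bounded and its limit points are minimizers at $S$.

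The three criteria belong to one family. For a positive continuous weight $w$ on $(0,\infty)$, let $g''=w$ with $g(1)=g'(1)=0$, and define

$$\Gamma_w(T,S)=\int_1^\infty\big\langle[T>t],\,S-tI\big\rangle\,w(t)\,dt=\operatorname{tr}g(T)+\langle g'(T),S-T\rangle. \tag{2}$$

The second equality is integration by parts in an eigenbasis of $T$. It is a matrix form of the mixture representation of Bregman losses (Ehm et al. [2016]). Substitution gives

$$\mathrm{ML}=\operatorname{tr}S-\Gamma_{t^{-2}},\qquad \mathrm{SURE}=\operatorname{tr}S-p-2\Gamma_{t^{-3}},\qquad \mathrm{MM}=\|S-I\|^2-2\Gamma_1 .$$

### 2.3 Equivalence between the Estimators

A **model family** is a closed set $\mathcal F$ of orthogonal projections that contains $0$. It defines the prior class

$$\Lambda(\mathcal F)=\{\Sigma\succeq0:\ [\Sigma>s]\in\mathcal F\text{ for all }s>0\}.$$

This class consists of the nonnegative combinations of chains in $\mathcal F$, and the projections in it are exactly the members of $\mathcal F$. The submodels $\{1,\dots,k\}$, $0\le k\le p$, give the class $\Lambda_{\rm mon}$ of decreasing variances.

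**Definition 1** (Nesting Condition). *A model family $\mathcal F$ is nesting if, for every $S\succeq0$, one can choose*

$$P_t\in\arg\max_{P\in\mathcal F}\{\operatorname{tr}(PS)-t\operatorname{rank}P\},\qquad t>1, \tag{3}$$

*so that $P_t\preceq P_s$ whenever $s<t$. A prior class is nesting if it equals $\Lambda(\mathcal F)$ for such a family.*

For $m=1$, the choice $t=2$ in (3) is AIC and $t=\log n$ is BIC. The condition says that a heavier penalty always selects a submodel of what a lighter penalty selects.

**Theorem 2.1.** *For any prior class $\Lambda$, the following are equivalent.*

*(a) Some fixed pair among ML, SURE and MM has a common minimizer for Lebesgue almost every $S\succ I$.*

*(b) For every $S\succeq0$, the set of maximizers of $\Gamma_w(\cdot,S)$ over $I+\Lambda$ is nonempty and does not depend on $w$.*

*(c) $\Lambda$ is nesting.*

*In this case, for any nested selection (3), a common solution is*

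$$\hat\beta_j=\int_1^\infty P_t\tilde\beta_j\,\frac{dt}{t^2}. \tag{4}$$

The proof rests on a lemma, which passes from two integrals of the form (2) to every value of the integrand.

**Lemma 2.1.** *If (a) holds, then for every $S\succeq I$ there is $T\in I+\Lambda$ such that*

$$\langle[T>t],S-tI\rangle\ \ge\ \langle[T'>t],S-tI\rangle\quad\text{for all }t>1\text{ and }T'\in I+\Lambda .$$

*Proof of Theorem 2.1.* Clearly (b) implies (a).

Assume (c), and take a nested selection $P_t$. It has at most $p+1$ values and vanishes for large $t$. Put $\hat T=I+\int_1^\infty P_t\,dt$. Then $[\hat T>t]=\lim_{s\downarrow t}P_s\in\mathcal F$, so $\hat T\in I+\Lambda$. For all but finitely many $t$ we have $[\hat T>t]=P_t$, which maximizes the integrand of (2). The maximizers of $\Gamma_w$ are therefore exactly those $T$ that maximize the integrand for almost every $t$. This proves (b). Formula (4) follows from

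$$I-T^{-1}=\int_1^\infty[T>t]\,t^{-2}\,dt. \tag{5}$$

Now assume (a). Let $\mathcal F$ be the closure of $\{[\Sigma>s]:\Sigma\in\Lambda,\ s>0\}$, so that $\Lambda\subset\Lambda(\mathcal F)$. By scale invariance, for each fixed $t>1$ the projections $[T'>t]$, $T'\in I+\Lambda$, are dense in $\mathcal F$. Hence the matrix $T$ of Lemma 2.1 has $[T>t]$ solving (3) for every $t>1$. For general $S\succeq0$, apply the lemma to $S+I$ and take $P_t=[T>t+1]$. Thus $\mathcal F$ is nesting.

Finally, let $\Sigma\in\Lambda(\mathcal F)$ and apply the lemma to $S=I+\Sigma$. If $t>1$ is not an eigenvalue of $S$, then $[S>t]$ is the unique maximizer of $\langle P,S-tI\rangle$ among all projections, and it belongs to $\mathcal F$. So $[T>t]=[S>t]$ for these $t$. This gives $T=S$, and hence $\Sigma\in\Lambda$. □

**Remark 2.1.** *Formula (4) averages the selected least squares fit over the penalty $1/U$, with $U$ uniform on $(0,1)$. For $\Lambda_{\rm mon}$, the median penalty gives the monotone AIC that Ma et al. [2015] use as a competitor.*

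**Remark 2.2.** *Almost sure agreement of two estimators implies (a) when $m\ge p$, since $S$ then has a positive density. For diagonal classes $m=1$ suffices, since only the diagonal of $S$ matters. In general $m\ge p$ is needed. The class $\{\Sigma:\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)/2\}$ contains the unconstrained solution $(S-I)_+$ whenever $m<p$. It is not nesting, because it contains a positive definite matrix but not $I$.*

**Remark 2.3.** *Scale invariance cannot be dropped. Take two candidates with $T_1^{-1}=\operatorname{diag}(1,4,2,3)/5$ and $T_2^{-1}=I-T_1^{-1}$. Both ML and SURE decide by the sign of $3(S_{11}-S_{22})+S_{33}-S_{44}$. MM uses $9/2$ in place of $3$. So (a) holds and (b) fails.*

## 3 RISK UNDER A WRONG PRIOR

Let the $\beta_j$ be independent $N(0,\Sigma_0)$, where $\Sigma_0\succeq0$ need not lie in $\Lambda$, and put $T_0=I+\Sigma_0$. The risk of an estimator is $R(\hat\beta)=m^{-1}\sum_jE\|\hat\beta_j-\beta_j\|^2$. The rule with a fixed $T$ has risk $\mathrm{SURE}(T,T_0)$, so the oracle risk in the class is

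$$R^*=\inf_{T\in I+\Lambda}\mathrm{SURE}(T,T_0).$$

Ties in the MMLE may be broken in any measurable way. The next lemma extends the conditioning argument in Lemma 3.1 of Ma et al. [2015].

**Lemma 3.1.** *Let $W=ST_0^{-1}-I$. If $\hat\beta$ uses a matrix $\hat T\succeq I$ that depends on the data, then*

$$R(\hat\beta)=E\,\mathrm{SURE}(\hat T,S)+2E\operatorname{tr}\{(I-\hat T^{-1})W\}.$$

*Moreover, $E\|W\|^2=(p+\operatorname{tr}T_0\operatorname{tr}T_0^{-1})/m$.*

### 3.1 Oracle Property with the Nesting Condition

**Theorem 3.1.** *If $\Lambda=\Lambda(\mathcal F)$ is nesting, then for all $m$ and $\Sigma_0$,*

$$R(\hat\beta_{\rm MMLE})-R^*\le2E\max_{P\in\mathcal F}\operatorname{tr}(PW)\le2\sqrt{\frac{p\,(p+\operatorname{tr}T_0\operatorname{tr}T_0^{-1})}{m}} .$$

*Proof:* By Theorem 2.1 the MMLE minimizes SURE, so $E\,\mathrm{SURE}(\hat T,S)\le R^*$. By (5), $I-\hat T^{-1}$ is a convex combination of members of $\mathcal F$. Apply Lemma 3.1 and $\operatorname{tr}(PW)\le\sqrt p\,\|W\|$. □

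**Remark 3.1.** *For $\Lambda_{\rm mon}$, diagonal $\Sigma_0$ and $m=1$, Doob's inequality bounds the middle term by $4\sqrt{2p}$. Dividing by $p$ recovers Corollary 3.2 of Ma et al. [2015].*

### 3.2 Failure without the Nesting Condition

**Theorem 3.2.** *If $\Lambda$ is not nesting, there is a nonempty open set of $\Sigma_0\succ0$ on which*

$$\liminf_{m\to\infty}R(\hat\beta_{\rm MMLE})>R^* .$$

*Proof:* Consider the set of $T_0\succ I$ at which $\mathrm{ML}(\cdot,T_0)$ and $\mathrm{SURE}(\cdot,T_0)$ have no common minimizer. It is nonempty by Theorem 2.1. It is open by (C), because a limit of common minimizers is a common minimizer.

Fix $T_0$ in this set. The minimizers of $\mathrm{ML}(\cdot,T_0)$ form a compact set, on which $\mathrm{SURE}(\cdot,T_0)\ge R^*+\delta$ for some $\delta>0$. Since $S\to T_0$ almost surely, (C) gives $\liminf\mathrm{SURE}(\hat T,S)\ge R^*+\delta$ almost surely. Fatou's lemma applies because $\mathrm{SURE}\ge-p$. The second term in Lemma 3.1 is at most $2\sqrt p\,E\|W\|$ in absolute value, which tends to zero. □

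The loss can be nearly total, even for a small enlargement of $\Lambda_{\rm mon}$. Suppose the order is known except that one feature may belong either last or first.

**Proposition 3.1.** *Let $p\ge3$, and let $\Lambda$ consist of the matrices $\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$ with*

$$\sigma_1^2\ge\dots\ge\sigma_p^2\qquad\text{or}\qquad\sigma_p^2\ge\sigma_1^2\ge\dots\ge\sigma_{p-1}^2 .$$

*For every $\eta>0$ there is a diagonal $\Sigma_0$ with $R^*<2$ and $\liminf_mR(\hat\beta_{\rm MMLE})\ge p-\eta$. Here $p$ is the risk of least squares.*

*Proof:* Take $T_0=\operatorname{diag}(a,1,\dots,1,b)$ with $a>b>1$. At $S=T_0$, pooling adjacent violators (Ma et al. [2015], Proposition 2.1) gives the two fits

$$(a,u,\dots,u)\ \text{ with }\ u=\frac{b+p-2}{p-1},\qquad (v,1,\dots,1,v)\ \text{ with }\ v=\frac{a+b}2 .$$

Their ML values are $p+\log a+(p-1)\log u$ and $p+2\log v$. For fixed $b$ and large $a$, the first is smaller. Their risks are $p-1/a-(p-1)/u$ and $2-2/v$. Take $b$ large, then $a$ large, and argue as in Theorem 3.2. □

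## 4 IDENTIFYING THE NESTING CLASSES

### 4.1 Finite Families

**Proposition 4.1.** *A finite model family is nesting if and only if every edge of its convex hull joins two projections that are nested or have equal rank.*

*Proof:* Projections are extreme points of $\{A:0\preceq A\preceq I\}$, so no three are collinear. Let $H\in\mathbb S$ expose an edge $[P,Q]$ with $\operatorname{rank}P<\operatorname{rank}Q$, and take $S=H+aI\succeq0$ with $a>1$. The unique solution of (3) is $P$ for $t$ just above $a$ and $Q$ for $t$ just below $a$. Nesting therefore forces $P\preceq Q$.

Conversely, for almost every $S$, the numbers $\langle P,S\rangle$, $P\in\mathcal F$, are distinct, and no $S-tI$ is orthogonal to two linearly independent differences of members of $\mathcal F$. Then (3) has a unique solution except at finitely many $t$. At those values exactly two projections tie. They span an edge and have different ranks, so they are nested, and the smaller one takes over as $t$ increases. The proof of (c)⇒(b) now gives (a) for $\Lambda(\mathcal F)$, and Theorem 2.1 applies. □

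For example, unimodal variances correspond to the family of intervals in $\{1,\dots,p\}$. For $p\ge4$, the matrix $H=\operatorname{diag}(2,-10,1,1,-10,\dots,-10)$ exposes an edge from $\{1\}$ to $\{3,4\}$. So the MMLE under a unimodal prior is not robust.

**Proposition 4.2.** *Let $\mathcal I$ be a nonempty collection of subsets of $\{1,\dots,p\}$, closed under taking subsets. The class of diagonal $\Sigma\succeq0$ with support in $\mathcal I$ is nesting if and only if $\mathcal I$ is a matroid.*

*Proof:* Identify subsets with coordinate projections, so that the class is $\Lambda(\mathcal I)$. In a matroid, the greedy algorithm run over the elements of positive weight finds an independent set of maximum weight (Edmonds [1971]). The weights $S_{ii}-t$ have the same order for every $t$, so the greedy solutions are nested.

If $\mathcal I$ is not a matroid, there are $A,B\in\mathcal I$ with $|A|<|B|$ such that no element of $B\setminus A$ can be added to $A$. Let $S$ be diagonal with entries $3$ on $A$, $3-\eta$ on $B\setminus A$, and $0$ elsewhere, for small $\eta>0$. At $t=3-\eta/2$, the unique solution of (3) is $A$. At $t=2$, any member containing $A$ scores at most $|A|$, while $B$ scores at least $(1-\eta)|B|>|A|$. So no nested selection exists. □

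### 4.2 Convex Classes

**Proposition 4.3.** *A convex prior class is nesting if and only if $f(\Sigma)\in\Lambda$ for every $\Sigma\in\Lambda$ and every nondecreasing $f$ with $f(0)=0$.*

*Proof:* Each $[f(\Sigma)>s]$ with $s>0$ equals $[\Sigma>s']$ for some $s'>0$. This gives necessity.

For sufficiency we use the argument of Barlow and Brunk [1972]. Let $\mathcal F$ be the set of projections in $\Lambda$. The hypothesis and convexity give $\Lambda=\Lambda(\mathcal F)$. Let $T$ minimize MM. The functional $\langle S-T,\cdot\rangle$ is nonpositive on $\Lambda$ and vanishes at $T-I=\int_1^\infty[T>t]\,dt$. It therefore vanishes at each $[T>t]$, $t>1$. For $P\in\mathcal F$,

$$\langle P,S-tI\rangle\le\langle P,T-tI\rangle\le\langle[T>t],T-tI\rangle=\langle[T>t],S-tI\rangle.\qquad\square$$

Convex cones stable under nondecreasing functions were studied by Besnard [2013], under the name isocones, as noncommutative partial orders. For finitely generated cones, only ordinary order constraints remain.

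**Corollary 4.1.** *A variance component class $\Lambda=\{\sum_{l=1}^k\theta_lC_l:\theta_l\ge0\}$, with $C_l\succeq0$, is nesting if and only if, in some orthonormal basis, it is the set of matrices $\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$ defined by constraints of the forms $\sigma_i^2\ge\sigma_j^2$ and $\sigma_i^2=0$.*

*Proof:* Proposition 4.3 gives sufficiency. Suppose $\Lambda=\Lambda(\mathcal F)$. The range of a member of $\mathcal F$ is a sum of ranges of some of the $C_l$, so $\mathcal F$ is finite. Thus $\Lambda$ is a finite union of cones generated by chains. As $\Lambda$ is convex, one of these cones has the same linear span as $\Lambda$. Hence the members of $\Lambda$ commute.

Diagonalize them and regard $\mathcal F$ as a family of sets. It is closed under unions and intersections, because these are level sets of $P+Q$. Let $U$ be its largest member, and let $U_j$ be the smallest member containing $j\in U$. A set $A\subset U$ belongs to $\mathcal F$ exactly when $U_j\subset A$ for all $j\in A$. So the constraints are $\sigma_i^2=0$ for $i\notin U$, and $\sigma_i^2\ge\sigma_j^2$ for $i\in U_j$. □

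Now take any full-rank design, with prediction loss $\|X(\hat\beta-\beta)\|^2$. Replacing $\beta$ by $(X^TX)^{1/2}\beta$ gives our model with the class $(X^TX)^{1/2}\Lambda(X^TX)^{1/2}$.

**Corollary 4.2.** *The MMLE over $\Lambda_{\rm mon}$ satisfies $\limsup_mR(\hat\beta_{\rm MMLE})\le R^*$ under prediction loss for every $\Sigma_0$ if and only if $X^TX$ is a multiple of $I$.*

*Proof:* By Theorems 3.1 and 3.2, the property holds exactly when the transformed class is nesting. This is so if $X^TX$ is a multiple of $I$. Conversely, $I$ spans an extreme ray of $\Lambda_{\rm mon}$, so $X^TX$ spans an extreme ray of the transformed class. In a convex nesting class, the identity $\Sigma=\int_0^\infty[\Sigma>s]\,ds$ shows that every extreme ray is spanned by a projection. The only invertible projection is $I$. □

## 5 CONCLUSIONS

For a scale-invariant class of Gaussian priors, three properties are equivalent: marginal likelihood agrees with SURE, marginal likelihood is asymptotically robust to a wrong prior covariance, and the class comes from a model family with nested selection paths. Decreasing variances are the simplest instance. Partial orders and matroids are others, and so is a bound on the rank of $\Sigma$, for which (3) is solved by leading eigenvectors of $S$. Unimodal variances and nonorthogonal designs break the condition, and a choice between two candidate orders can break it too. In those cases, tuning by marginal likelihood has a cost under some wrong priors that more responses do not remove.

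## 6 APPENDIX

### 6.1 Proof of Lemma 2.1

We use three standard facts.

**(F1)** A locally integrable function on an open convex set agrees almost everywhere with a convex function if and only if its distributional Hessian is a positive semidefinite matrix-valued Radon measure (Dudley [1977]). In particular, the gradient of a convex function has locally bounded variation.

**(F2)** Let $u$ be locally bounded and of locally bounded variation on an open subset of $\mathbb R^N$. Its jump set $J$ is Lebesgue null. On $J$, $u$ has distinct one-sided approximate limits $u_\pm$ with respect to a unit normal $\nu$. Off $J$, it has an approximate limit $\tilde u$ almost everywhere for both Lebesgue measure and $|Du|$. If $F$ is $C^1$, then $F(u)$ has locally bounded variation and

$$DF(u)=F'(\tilde u)\,Du\ \text{ off }J,\qquad DF(u)=\big(F(u_+)-F(u_-)\big)\otimes\nu\;\mathcal H^{N-1}\ \text{ on }J .$$

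This is Vol'pert's chain rule (Ambrosio et al. [2000], Theorem 3.96), localized by a cutoff. Here $\mathcal H^{N-1}$ is Hausdorff measure.

**(F3)** For smooth $f$, the derivative of $T\mapsto f(T)$ is a self-adjoint operator $M_f$ on $\mathbb S$. In an eigenbasis of $T$, with eigenvalues $\tau_i$, it multiplies entry $(i,j)$ by $(f(\tau_i)-f(\tau_j))/(\tau_i-\tau_j)$, read as $f'(\tau_i)$ when $\tau_i=\tau_j$ (Bhatia [1997], Theorem V.3.3). In particular, $M_f\,h(T)=f'(T)h(T)$ for any function $h$.

**Setup.** Let $w_1,w_2$ be the weights of the two criteria in (a), labeled so that the first criterion is ML or MM. Let $g_1,g_2$ be as in (2), and put $\phi_k=g_k'$. The ratio $r=w_2/w_1$ is strictly monotone. On $\Omega=\{S\succ I\}$ define

$$V_k(S)=\sup_{T\in I+\Lambda}\Gamma_{w_k}(T,S).$$

This is finite, because $\langle P,S-tI\rangle\le\operatorname{tr}(S-tI)_+$ for every projection $P$. It is a supremum of affine functions with slopes $\phi_k(T)$, so it is convex.

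Let $\Omega_0$ be the set, of full measure, where $V_1$ is differentiable. For $S\in\Omega_0$, the first criterion has a unique optimizer $T(S)$, determined by $\phi_1(T(S))=\nabla V_1(S)$. By (C), the map $T$ is continuous on $\Omega_0$ and bounded on bounded sets. By (a),

$$\nabla V_k=\phi_k(T)\quad\text{almost everywhere},\qquad k=1,2. \tag{6}$$

By (F1) and (F2), $T=\phi_1^{-1}(\nabla V_1)$ has locally bounded variation. Let $J$ be its jump set. On $\Omega\setminus J$, let $\mu$ be the sum of Lebesgue measure $dS$ and $|DT|$, and write

$$DT=K\,d\mu,\qquad dS=\rho\,d\mu .$$

Here $K(S)$ is a linear operator on $\mathbb S$, and $\rho>0$ Lebesgue almost everywhere. In identities that hold $\mu$-almost everywhere, $T$ means the approximate limit, which lies in the closed set $I+\Lambda$. For smooth real $F$, the gradient of $S\mapsto F(S,T(S))$ off $J$ has $\mu$-density

$$\rho\,\nabla_SF+K^*\nabla_TF. \tag{7}$$

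**Step 1: a commutation relation.** Write $M_k=M_{\phi_k}$, which is positive definite. By (6), $M_kK$ is the density of the Hessian of $V_k$ off $J$. It is therefore self-adjoint and positive semidefinite $\mu$-almost everywhere. In particular $M_kK=K^*M_k$. With $B=M_2M_1^{-1}$ we get

$$BK^*=M_2KM_1^{-1}=K^*B .$$

So the range of $K^*$ and the kernel of $K^*-\rho$ are invariant under $B$.

By (F3), $B^lh(T)=r(T)^lh(T)$ for all $l\ge0$. Since $r$ is injective, polynomial interpolation gives the following.

> **(I)** Suppose $h(1)=0$ and $h>0$ on $(1,\infty)$. A $B$-invariant subspace that contains $h(T)$ contains every $f(T)$ with $f(1)=0$.

**Step 2: the fitted eigenvalues are block averages.** Differentiate the identity $V_1(S)=\Gamma_{w_1}(T(S),S)$ using (7). We have $\nabla_S\Gamma_{w_1}=\phi_1(T)$ and $\nabla_T\Gamma_{w_1}=M_1(S-T)$. Comparing with (6) gives

$$0=K^*M_1(S-T)=M_1K(S-T).$$

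Thus $K(S-T)=0$, so $S-T$ is orthogonal to the range of $K^*$.

By scale invariance, $c\mapsto\Gamma_{w_1}(I+c(T-I),S)$ is maximal at $c=1$. Hence

$$\langle S-T,h(T)\rangle=0\ \text{ on }\Omega_0,\qquad\text{where } h(t)=(t-1)w_1(t).$$

Differentiating this identity by (7) shows that $\rho\,h(T)$ lies in the range of $K^*$. Where $\rho>0$, we can apply (I) to that range. So for Lebesgue almost every $S$,

$$\langle S-T,f(T)\rangle=0\quad\text{for every }f\text{ with }f(1)=0. \tag{8}$$

It is enough to check (8) for polynomials, so the set of pairs $(S,T)$ satisfying it is closed. In particular, (8) holds throughout $\Omega_0$.

Taking $f=\phi_1$ in (8) gives $V_1=\operatorname{tr}g_1(T)$ on $\Omega_0$. Differentiating once more gives $K^*\phi_1(T)=\rho\,\phi_1(T)$. Apply (I) to the kernel of $K^*-\rho$. Then $\mu$-almost everywhere,

$$K^*f(T)=\rho f(T)\quad\text{for every }f\text{ with }f(1)=0. \tag{9}$$

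**Step 3: jumps preserve the spectrum.** The Hessians of $V_1$ and $V_2$ are symmetric and positive semidefinite on $J$ as well. By (F2), at $\mathcal H^{N-1}$-almost every $S\in J$,

$$\phi_k(T_+)-\phi_k(T_-)=c_k\nu,\qquad c_k>0. \tag{10}$$

Put $\chi=\phi_2-(c_2/c_1)\phi_1$. Then $\chi(T_+)=\chi(T_-)$ and $\chi(1)=0$. The derivative $\chi'=w_1\,(r-c_2/c_1)$ has at most one zero, so $\chi$ takes each value at most twice.

Each of $T_\pm$ is a limit of $T(S_l)$ along some sequence $S_l\to S$ in $\Omega_0$. Hence both satisfy (8), and

$$\operatorname{tr}g_1(T_+)=V_1(S)=\operatorname{tr}g_1(T_-). \tag{11}$$

Let $Q$ be the eigenprojection of $\chi(T_\pm)$ for an eigenvalue $v\ne0$. Then $Q=f(T_+)=f(T_-)$, where $f$ is the indicator of $\{\chi=v\}$ and $f(1)=0$. So (8) gives

$$\operatorname{tr}QT_+=\operatorname{tr}QS=\operatorname{tr}QT_- .$$

The restrictions of $T_+$ and $T_-$ to the range of $Q$ thus have equal traces. Their eigenvalues lie in a common set of at most two points, so their multiplicities agree.

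All remaining eigenvalues are zeros of $\chi$, namely $1$ and at most one point $u>1$. Since $g_1(1)=0<g_1(u)$, equation (11) shows that these multiplicities agree too. Hence $T_+$ and $T_-$ have the same eigenvalues, counted with multiplicity.

**Step 4: convexity.** Let $g$ be smooth and convex with $g'(1)=0$. Put $f=g'$ and $G(S)=\operatorname{tr}g(T(S))$. By Step 3, $DG$ vanishes on $J$. By (7) and (9), it equals $f(T)\,dS$ off $J$. So the distributional gradient of $G$ is $f(T)$, and its Hessian $Df(T)$ is a symmetric matrix-valued measure. We show that this measure is positive semidefinite.

Off $J$, its density is

$$M_fK=(M_fM_1^{-1})(M_1K).$$

Both factors are self-adjoint and positive semidefinite, the first by (F3) and the second by Step 1. Such a product has nonnegative eigenvalues. It is also self-adjoint, being the density of a Hessian, so it is positive semidefinite.

On $J$, symmetry gives $f(T_+)-f(T_-)=c\nu$ for a scalar $c$. Let $(\tau_i^\pm,e_i^\pm)$ be orthonormal eigensystems of $T_\pm$. Taking the inner product with (10) for $k=1$,

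$$cc_1=\sum_{i,j}\big(f(\tau_i^+)-f(\tau_j^-)\big)\big(\phi_1(\tau_i^+)-\phi_1(\tau_j^-)\big)\,(e_i^+\cdot e_j^-)^2\ge0,$$

because $f$ and $\phi_1$ are nondecreasing. So $c\ge0$.

By (F1), $G$ agrees almost everywhere with a convex function whose gradient is $f(T)$ almost everywhere. Since $T$ is continuous on $\Omega_0$, it follows that for all $S,S'\in\Omega_0$,

$$\operatorname{tr}g(T(S))\ge\operatorname{tr}g(T(S'))+\langle g'(T(S')),S-S'\rangle. \tag{12}$$

**Step 5: conclusion.** Fix $T'\in I+\Lambda$. When the data matrix equals $T'$, the unique minimizer of ML or MM is $T'$. So (C) gives $T(S')\to T'$ as $S'\to T'$ within $\Omega_0$.

Given $S\succeq I$, choose $S_l\to S$ in $\Omega_0$ such that $T(S_l)$ converges, and call the limit $T$. It does not depend on $g$ or $T'$, and it satisfies (8). Passing to both limits in (12),

$$\operatorname{tr}g(T)\ge\operatorname{tr}g(T')+\langle g'(T'),S-T'\rangle .$$

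For $t>1$, take $g$ equal to zero on $(0,t]$ and with slope one on $[t+\eta,\infty)$. Letting $\eta\to0$ gives

$$\langle[T>t],T-tI\rangle\ge\langle[T'>t],S-tI\rangle .$$

By (8), the left side equals $\langle[T>t],S-tI\rangle$. □

### 6.2 Proof of Lemma 3.1

Put $e_j=\tilde\beta_j-\beta_j$, so that $\hat\beta_j-\beta_j=e_j-\hat T^{-1}\tilde\beta_j$. Given the data, $e_j$ has mean $T_0^{-1}\tilde\beta_j$. Expanding the square,

$$R(\hat\beta)=p-2E\operatorname{tr}(\hat T^{-1}ST_0^{-1})+E\operatorname{tr}(\hat T^{-2}S)=E\,\mathrm{SURE}(\hat T,S)-2E\operatorname{tr}(\hat T^{-1}W).$$

Since $EW=0$, this is the first claim.

The matrix $W$ is the average of $m$ independent copies of $zz^TT_0^{-1}-I$, with $z\sim N(0,T_0)$. The Gaussian fourth moment formula gives $E\|z\|^2\|T_0^{-1}z\|^2=\operatorname{tr}T_0\operatorname{tr}T_0^{-1}+2p$. Subtracting $\|I\|^2=p$ and dividing by $m$ gives the second claim. □
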